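# Gaussian regression asymptotically dominates every sufficiently smooth experiment over a Hölder ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study experiments in which the law of each of $n$ observations, given the preceding ones, depends on an unknown function $S$ on $[0;1]$ in a possibly nonlocal way. The function lies in a Hölder ball of order $\beta\in\,]1/2;2]$. The square roots of the densities are differentiable in $S$ for the uniform norm, with a remainder of order $1+\gamma\le 2$, and one observation has Fisher information at most $\Lambda^2$ in every unit direction. We prove that if $2\beta\gamma>1$, the sample can be reproduced, with vanishing total variation error, from $(\pi\Lambda^2/2+\varepsilon)n$ observations of standard Gaussian regression with a sequential design. The constant $\pi/2$ is optimal, and the conclusion can fail when $2\beta\gamma<1$. For independent data, the lower bounds of Stone and Ingster hold in all these experiments, and those of Lepskii and Low hold outside a set of points of small measure. This covers heteroscedastic regression whose noise level is a sufficiently smooth functional of $S$. Below the threshold we construct a noise functional for which adaptation costs no logarithm at any point.

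*MSC:* primary 62B15, 62G08; secondary 62G15, 62G20

*Keywords:* Adaptive estimation; Grothendieck's inequality; Heteroscedastic regression; Le Cam deficiency; Minimax

## 1 Introduction

The limits of inference on a function of Hölder smoothness $\beta$ are well understood under additive Gaussian noise. The rate in uniform norm is $(\ln n/n)^{\beta/(2\beta+1)}$ (see [19]) and the detection rate is $n^{-2\beta/(4\beta+1)}$ (see [10]). At a point, adaptation to $\beta$ costs a logarithm (see [12], [3]), and confidence intervals cannot adapt (see [14]).

Such results are carried to other models one at a time, either by a new proof or by an equivalence theorem. Equivalence with a Gaussian model is known, for instance, for regression [2], density estimation [17], non-Gaussian regression [9] and autoregression [8]. In these works, as in the general setting of [6], an observation depends on the unknown function through its value at one point.

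This is no longer true in the heteroscedastic model of Brua [4], [5] and Galtchouk and Pergamenshchikov [7],

$$y_k=S(x_k)+g(x_k,S)\xi_k,\qquad k\in\{1,\dots,n\},\tag{1}$$

where $x_k=k/n$, the $\xi_k$ are independent $\mathcal N(0,1)$ variables, and $g$ is a Fréchet differentiable functional of the whole of $S$. The noise now carries information, possibly about distant points. In [7] this information is controlled by a special bound on the derivative of $g$.

Theorem 4.1 in the first version of [4] asserts Lepskii's lower bound at any prescribed point $z_0$, assuming only that $g$ is bounded above and below and differentiable for the uniform norm. It cannot hold in that generality. For $g^2(x,S)=2+\cos(2\pi x+S(z_0))$, the first Fourier coefficients of $(y_k-y_{k-1})^2$ estimate $S(z_0)$ modulo $2\pi$ at the rate $n^{-1/2}$.

We therefore ask how much an experiment can reveal about $S$ when nothing is assumed except smoothness for the uniform norm. Our main result, Theorem 3.1, says that if $2\beta\gamma>1$, it reveals asymptotically no more than ordinary regression with a suitable design and a proportional number of observations. No locality, independence or mixing is required. The comparison is one-sided, as it must be, since a smooth experiment may carry no information at all.

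For model (1), we find that the logarithm of [4] is necessary at most points when $2\beta\gamma>1$, and can disappear at every point when $2\beta\gamma<1$. We do not treat the case $2\beta\gamma=1$.

The construction localizes as in [17]. It then combines rejection sampling [16], Wald's sequential test [22] and the little Grothendieck theorem [18]. Rejection sampling has been used for reductions between specific models in [1] and [13].

Section 2 contains the definitions. Section 3 bounds from above the number of regression observations needed. Section 4 shows that this bound is sharp and derives the statistical lower bounds. Section 5 treats model (1) below the threshold. Auxiliary lemmas are collected in Appendix A.

## 2 Statement of the problem

Let $\mathcal C=C([0;1],\mathbb R)$, with the uniform norm $\|\cdot\|$. For $\beta\in\,]1/2;2]$ and $K>0$, the Hölder ball $\Sigma=\Sigma(\beta,K)$ consists of the functions with $\|S\|\le K$ such that

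- $|S(x)-S(y)|\le K|x-y|^\beta$, if $\beta\le1$;
- $\|S'\|\le K$ and $|S'(x)-S'(y)|\le K|x-y|^{\beta-1}$, if $\beta>1$.

We observe $y_1,\dots,y_n$, with values in standard Borel spaces and joint law $\mathbb P_S$. Given the past $(y_1,\dots,y_{k-1})$, the observation $y_k$ has a density $p_{k,S}$ with respect to a $\sigma$-finite measure. Dependence on $n$ and on the past is left out of the notation.

**Definition 2.1** Let $0<\gamma\le1$. The experiment is *$(\Lambda,\gamma)$-smooth* on $\Sigma$ if there are $A,r>0$ with the following property. For every $n$, $k$, every past and every $S\in\Sigma$, there is a linear map $\ell_{k,S}:\mathcal C\to L^2(p_{k,S})$ such that, whenever $\|f\|\le r$, the density $p_{k,S+f}$ is defined and

$$\int\ell_{k,S}(f)^2p_{k,S}\le\Lambda^2\|f\|^2,\tag{2}$$

$$\int\Big(\sqrt{p_{k,S+f}}-\sqrt{p_{k,S}}\,\big(1+\tfrac12\ell_{k,S}(f)\big)\Big)^2\le A^2\|f\|^{2+2\gamma}.\tag{3}$$

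The densities and the scores $\ell_{k,S}(f)$ are assumed jointly measurable in $(y_1,\dots,y_k)$.

Sampling from the density $e^S/\int e^S$ is an example. So is $y_k=F_k(S,y_1,\dots,y_{k-1})+\xi_k$, when the $F_k$ have uniformly bounded and uniformly $\gamma$-Hölder derivatives in $S$.

**Definition 2.2** A *regression experiment* consists of observations $Y_l=S(t_l)+\xi_l$. Each $t_l\in[0;1]$ may depend on the earlier observations and on auxiliary randomness. An experiment is *simulated on $\Sigma$ at cost $c$* if, for each $n$, there are a regression experiment with at most $cn$ observations and a Markov kernel, both chosen without knowledge of $S$, whose output has a law $\mathbb Q_S$ satisfying

$$\lim_{n\to\infty}\sup_{S\in\Sigma}\|\mathbb Q_S-\mathbb P_S\|_{TV}=0.$$

In other words, Le Cam's deficiency [11] tends to zero. For uniformly bounded losses, any risk attained in the experiment is then attained in regression up to $o(1)$.

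For model (1) we always assume $0<g_\star\le g\le g^\star<\infty$ and write

$$g(x,S+f)=g(x,S)+L_{x,S}(f)+\Gamma_{x,S}(f),$$

with $L_{x,S}$ linear. We use two classes of functionals.

- The class $\mathcal G_0$ is that of [4]. Here $g(x,\cdot)$ is defined on $C^1([0;1])$, and for each $S$ one has $\sup_x|L_{x,S}(f)|\le C_S\|f\|$ and $\sup_x|\Gamma_{x,S}(f)|=o(\|f\|)$.
- The class $\mathcal G(\gamma)$ consists of the $g$ for which $|L_{x,S}(f)|\le C_g\|f\|$ and $|\Gamma_{x,S}(f)|\le A_g\|f\|^{1+\gamma}$ for all $x$ and all $S,f\in\mathcal C$.

The square root of the $\mathcal N(m,s^2)$ density has bounded first and second derivatives in $L^2$ with respect to $(m,s)\in\mathbb R\times[g_\star;g^\star]$. Hence model (1) is $(\Lambda,\gamma)$-smooth for some $\Lambda$ when $g\in\mathcal G(\gamma)$, and

$$\int\ell_{k,S}(f)^2p_{k,S}=\frac{f(x_k)^2+2L_{x_k,S}(f)^2}{g^2(x_k,S)}.\tag{4}$$

All procedures below may depend on $g$. The lower bounds therefore also hold when $g$ is unknown.

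We shall use the Faber–Schauder expansion

$$f=\sum_{j\ge0}f_{[j]},\qquad f_{[j]}=\sum_ia_{j,i}(f)e_{j,i}.$$

At level $0$ the functions are $1-t$ and $t$, with coefficients $f(0)$ and $f(1)$. At level $j\ge1$, the $e_{j,i}$ are the hat functions of height one on the dyadic intervals of length $2^{1-j}$. The coefficient $a_{j,i}(f)$ is the value of $f$ at the midpoint minus the mean of its values at the ends. The sum up to level $J$ is the linear interpolant of $f$ on the grid $T_J=2^{-J}\mathbb Z\cap[0;1]$. Moreover

$$\|f_{[j]}\|=\max_i|a_{j,i}(f)|\le2\|f\|,\qquad\text{and}\qquad\|S_{[j]}\|\le C2^{-j\beta}\quad\text{for }S\in\Sigma.\tag{5}$$

The letter $C$ denotes constants that do not depend on $n$, $k$, the past or the functions considered in $\Sigma$.

## 3 Upper bound

The simulation rests on the following test. Fix $b\in\,]0;1[$. Run a Brownian motion with drift $\theta$, started at $0$, until the time $\tau$ at which it leaves $]-b;1[$, and *accept* if it leaves through $1$. The probability of acceptance is

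$$\frac{1-e^{-2\theta b}}{1-e^{-2\theta(1+b)}}=:\frac b{1+b}\,w(\theta).$$

The function $w$ is smooth, positive and bounded. Its logarithmic derivative is bounded, and $w(0)=w'(0)=1$. Thus $w$ and $\sqrt w$ are Lipschitz, and

$$|\sqrt{w(\theta)}-1-\theta/2|\le C\min(|\theta|,\theta^2).\tag{6}$$

The mean of $\tau$ is continuous in $\theta$ and equals $b$ at $\theta=0$. It is therefore at most $b(1+b)$ for $|\theta|\le\theta_0$, for some $\theta_0>0$. The tail of $\tau$ is exponential uniformly in $\theta$, because an increment over unit time exceeds $2$ in absolute value with probability at least $\mathbb P(|\xi_1|>2)$.

Put $\delta_n=n^{-\beta/(2\beta+1)}\ln^2n$.

**Theorem 3.1** *Let $\beta\in\,]1/2;2]$ and $2\beta\gamma>1$. Every experiment which is $(\Lambda,\gamma)$-smooth on $\Sigma$ can be simulated on $\Sigma$ at any cost*

$$c>\frac\pi2\Lambda^2.$$

*If the $y_k$ are independent, a design in two stages suffices. In that case, for a given $S_0\in\Sigma$, a deterministic design suffices on $\{S\in\Sigma:\|S-S_0\|\le\delta_n\}$.*

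PROOF: Choose $b$ so that $c_b:=(1+b)^4\frac\pi2(\Lambda+b)^2<c$. Fix $\gamma'\in\,]1/(2\beta);\gamma[$. Since $\beta(1+\gamma')/(2\beta+1)>1/2$, there is $\kappa>0$ with

$$\kappa<1-\frac1{2\beta},\qquad n^{\kappa/2}\delta_n^{1+\gamma'}=o(n^{-1/2}).\tag{7}$$

Take $J$ with $2^J\asymp n^{1/(2\beta)}\ln n$. Let $\mathcal U$ be the span of the $e_{j,i}$, $j\le J$. Through the values on $T_J$ we identify $\mathcal U$ with $\mathbb R^D$, $D=2^J+1$, and the uniform norm becomes the maximum norm. Quadratic forms on $\mathcal U$ are identified with symmetric matrices and ordered by $\preceq$.

*Step 1. Localization.* Take $2^{j_0}\asymp n^{1/(2\beta+1)}$ and make $\lceil n2^{-j_0}/\ln n\rceil$ observations at each point of $T_{j_0}$. This uses $o(n)$ observations. By (5) and the Gaussian tail bound, the linear interpolant of the empirical means is within $Cn^{-\beta/(2\beta+1)}\ln n$ of $S$, with probability tending to one uniformly on $\Sigma$.

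Let $S_0$ be the point closest to this interpolant in a finite $\delta_n/4$-net of $\Sigma$. On the same event, $\|S-S_0\|\le\delta_n$ for large $n$. We condition on the first stage and assume this inequality. All the estimates below are uniform in $S_0$.

Write $f=S-S_0$ and let $u\in\mathcal U$ be its interpolant. Then

$$\|f-u\|=o(n^{-1/2}),\qquad\|u_{[j]}\|\le C\min(\delta_n,2^{-j\beta}).\tag{8}$$

*Step 2. Truncation of the score.* Fix $k$ and the past. Write $p=p_{k,S_0}$ and $\ell=\ell_{k,S_0}$, and let $\|\cdot\|_q$ be the norm of $L^q(p)$. We choose versions of the $\ell(e_{j,i})$ and extend them linearly to $\mathcal U$.

Set $\zeta_j=\sum_i\ell(e_{j,i})^2$. This is the mean of $\ell(\sum_i\pm e_{j,i})^2$ over all choices of signs, and $\|\sum_i\pm e_{j,i}\|=1$. Jensen's inequality and Lemma A.4(i) give $\int\zeta_j^{1+\gamma'}p\le C$. Define a linear form on $\mathcal U$, depending on the value $y$ of the observation, by

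$$\lambda(v)=\sum_{j\le J}\ell(v_{[j]})\,\mathbb I_{\{\zeta_j\le n^{1-\kappa}2^{-j}\}}.$$

The inequalities of Hölder and Markov give $\|\ell(v_{[j]})\mathbb I_{\{\zeta_j>x\}}\|_2\le C\|v_{[j]}\|x^{-\gamma'/2}$. Hence

$$\|\lambda(v)-\ell(v)\|_2\le C\sum_{j\le J}\|v_{[j]}\|\,(2^jn^{\kappa-1})^{\gamma'/2}.\tag{9}$$

By (5) and (7), the right side is $o(1)\|v\|$. So $\|\lambda(v)\|_2\le(\Lambda+b)\|v\|$ for large $n$. Lemma A.1 provides a probability $\mu_k$ on $T_J$, viewed as a diagonal matrix, such that

$$I_k:=\int(\lambda\otimes\lambda)\,p\ \preceq\ \frac\pi2(\Lambda+b)^2\mu_k.\tag{10}$$

We take the admissible $\mu_k$ of least Euclidean norm, which is a measurable function of the past.

Now put $\theta=\lambda(u)$. Split the sum in (9) at $j_0$ and use (8), together with $\gamma'/2<\beta$. The sum is at most $Cn^{\kappa/2}\delta_n^{1+\gamma'}$. By (2), (7), (8) and Lemma A.4(i),

$$\|\theta-\ell(f)\|_2=o(n^{-1/2}),\qquad\int\mathbb I_{\{|\theta|>\theta_0\}}\,p=o(1/n).\tag{11}$$

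*Step 3. An ideal sampler.* Having produced $y_1',\dots,y_{k-1}'$, take them as the past and repeat the following trial independently. Draw a candidate $y$ from $p$, and run the Brownian test with drift $\theta(y)=\lambda(u)(y)$. Let $y_k'$ be the first accepted candidate.

The conditional density of $y_k'$ is $w(\theta)p/Z$, where $Z=\int w(\theta)p$. By (7), (11) and Lemma A.4(ii), we have $Z\to1$, and this density is at Hellinger distance $o(n^{-1/2})$ from $p_{k,S}$, uniformly in $k$ and in the past. Integrating successively in $y_n,\dots,y_1$, we see that the Hellinger affinity of the two joint laws is at least $(1-o(1/n))^n$. Thus the law of $(y_1',\dots,y_n')$ is at total variation distance $o(1)$ from $\mathbb P_S$.

The sampler depends on $S$ only through the drifts. It remains to produce these Brownian motions from regression data.

*Step 4. The information consumed.* Suppose that step $k$ uses $\nu_k$ trials, with linear forms $\lambda_{k,i}$ and durations $\tau_{k,i}$. Set

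$$V_k=\sum_{i\le\nu_k}\tau_{k,i}\,\lambda_{k,i}\otimes\lambda_{k,i}.$$

Let $V_k'$ be the part of this sum for which $i\le\ln^2n$, $\tau_{k,i}\le\ln^2n$ and $|\lambda_{k,i}(u)|\le\theta_0$. Given the preceding steps, $\nu_k$ is geometric with mean $(1+b)/(bZ)$. By (11) and the tail bound on $\tau$, we have $\mathbb P(V_k\ne V_k')=o(1/n)$.

Whether trial $i$ takes place is decided by the earlier trials. Denoting by $\mathbb E_{k-1}$ the expectation given the preceding steps, we therefore get, for large $n$,

$$\mathbb E_{k-1}V_k'\preceq\frac{1+b}{bZ}\,b(1+b)\,I_k\preceq(1+b)^3I_k.\tag{12}$$

Introduce the positive definite form

$$H(v)=\frac n{\ln^2n}\sum_{j\le J}2^{-j}\sum_ia_{j,i}(v)^2.$$

The Cauchy–Schwarz inequality and the truncation give $\lambda(v)^2\le(J+1)n^{-\kappa}(\ln^2n)H(v)$. Hence $V_k'\preceq\rho_nH$ with $\rho_n=Cn^{-\kappa}\ln^7n$. Apply Lemma A.2 to the matrices $H^{-1/2}V_k'H^{-1/2}$, noting that $De^{-b/\rho_n}\to0$. By (10) and (12), with probability tending to one,

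$$V_1+\dots+V_k\preceq H+c_b(\mu_1+\dots+\mu_k)\qquad\text{for all }k\le n.\tag{13}$$

We have $\sum_ia_{j,i}(v)^2\le2\sum_{t\in T_j}v(t)^2$. So $H\preceq H'$ for a diagonal matrix $H'$ of trace at most $4(J+1)n/\ln^2n$. Let $\Delta_k$ be obtained from $H'+c_b(\mu_1+\dots+\mu_k)$ by rounding the diagonal entries up to integers, and let $\Delta_0=0$. The matrices $\Delta_k$ increase with $k$, each is known before step $k$, and

$$\operatorname{tr}\Delta_n\le c_bn+o(n).$$

*Step 5. Running the sampler on regression data.* Put $R_k=\Delta_k-V_1-\dots-V_{k-1}$. We interrupt the sampler if continuing the current trial would make the form accumulated during step $k$ violate $V_k\preceq R_k$. After an interruption the output is arbitrary. By (13), an interruption has probability $o(1)$.

Let $\omega_k$ be the record of step $k$, that is, its candidates and its stopped paths $B_{k,i}$. Its conditional law is defined for every $u\in\mathbb R^D$, and the step ends almost surely. By Girsanov's formula, its density with respect to the law for $u=0$ is

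$$\exp\Big(\sum_i\lambda_{k,i}(u)B_{k,i}(\tau_{k,i})-\tfrac12V_k(u)\Big),\qquad0\preceq V_k\preceq R_k,\tag{14}$$

where the durations now take a possible interruption into account.

We argue by induction on $k$. Suppose that we have produced $\omega_1,\dots,\omega_{k-1}$ with the right law, together with a vector whose conditional law given these records is $\mathcal N(Ru,R)$, where $R=\Delta_{k-1}-V_1-\dots-V_{k-1}$. For $k=1$ this vector is $0$.

At each $t\in T_J$, make $(\Delta_k-\Delta_{k-1})_{tt}$ new regression observations. Subtract $S_0(t)$ from each of them, and add them to coordinate $t$ of the vector. Since $S-S_0=u$ on $T_J$, the result has conditional law $\mathcal N(R_ku,R_k)$.

By (14) and Lemma A.3, a kernel not depending on $u$ transforms this vector into $\omega_k$ together with a vector of conditional law $\mathcal N((R_k-V_k)u,R_k-V_k)$. This completes the induction.

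The interrupted sampler is thus reproduced exactly from $c_bn+o(n)\le cn$ regression observations. If the $y_k$ are independent, the $\mu_k$ depend only on $S_0$. The whole design after Step 1 is then determined by $S_0$, which proves the last two assertions. $\square$

In model (1) the factor $\pi/2$ is not needed.

**Corollary 3.2** *If $g\in\mathcal G(\gamma)$ and $2\beta\gamma>1$, model (1) can be simulated on $\Sigma$ in two stages at any cost $c>(1+2C_g^2)/g_\star^2$.*

PROOF: A linear form of norm at most $M$ on $\mathcal U$ can be written $\sum_t\alpha_tv(t)$ with $\sum_t|\alpha_t|\le M$. Its square is at most $M\sum_t|\alpha_t|v(t)^2$. Hence (4) is dominated on $\mathcal U$ by a diagonal matrix of trace at most $(1+2C_g^2)/g_\star^2$. Moreover

$$I_k(v)\le(1+b)\|\ell(v)\|_2^2+(1+1/b)\|\lambda(v)-\ell(v)\|_2^2.$$

By (9) and Lemma A.1, the last term is dominated by a diagonal matrix of trace $o(1)$. Use these two bounds in place of (10). $\square$

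## 4 Lower bounds

In any regression experiment, the Kullback divergence of the law under $0$ from the law under $S$ equals

$$\tfrac12\,\mathbb E_0\sum_lS(t_l)^2.\tag{15}$$

We first use this to show that the cost in Theorem 3.1 cannot be lowered.

**Theorem 4.1** *For every $c<\pi/2$ there is a $(1,1)$-smooth experiment with independent identically distributed observations which cannot be simulated at cost $c$ on any $\Sigma(\beta,K)$.*

PROOF: We use the classical extremal example for Lemma A.1. Let $G^0:[0;1]\to\mathbb R^M$ carry Lebesgue measure to the uniform law on the sphere of radius $\sqrt M$. Then $\varkappa_M=\int|G_1^0|$ tends to $\sqrt{2/\pi}$ as $M\to\infty$.

Set $\mathcal LS=\varkappa_M^{-1}\int SG^0$. By rotation invariance, $|\mathcal LS|\le\|S\|$. So the experiment $y_k\sim\mathcal N(\mathcal LS,\mathrm{Id})$ is $(1,1)$-smooth.

Given $\varepsilon>0$, mollify $G^0$ to obtain a smooth $G$ with $|G|^2\le M$ and $\int G_iG_i^0\ge1-\varepsilon$ for all $i$. For large $n$, the functions $S_i=G_i/\sqrt n$ belong to $\Sigma$. The statistic $n^{-1/2}\sum_ky_k$ has law $\mathcal N(0,\mathrm{Id})$ under $0$ and $\mathcal N(\mathcal LG_i,\mathrm{Id})$ under $S_i$. These laws do not depend on $n$, and their divergence is at least $(1-\varepsilon)^2/(2\varkappa_M^2)$.

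By (15), the $M$ corresponding divergences in a regression experiment with at most $cn$ observations have sum at most $cM/2$. The divergence decreases under Markov kernels and is lower semicontinuous for total variation. A simulation at cost $c$ therefore forces $c\ge(1-\varepsilon)^2/\varkappa_M^2$, which fails for large $M$ and small $\varepsilon$. $\square$

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0;1]$ which is positive on $]-1;1[$, vanishes elsewhere and has $\varphi(0)=1$. Put

$$f_{z,h}=c_0h^\beta\varphi\Big(\frac{\cdot-z}h\Big).$$

When $h=1/(2N)$, write $f_i=f_{(2i-1)h,h}$ for $i=1,\dots,N$. We take $c_0$ so small that $\Sigma$ contains every $f_{z,h}$ with $h\le1$ and every sum $\sum_i\vartheta_if_i$ with $|\vartheta_i|\le1$.

**Theorem 4.2** *Consider an experiment with independent observations which is $(\Lambda,\gamma)$-smooth on $\Sigma$, with $2\beta\gamma>1$. Let $\eta>0$ and $s>\beta/(2\beta+1)$. There exist $c>0$ and sets $E_n\subset[0;1]$ of measure at least $1-\eta$ such that the following statements hold for large $n$.*

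*(a) Every estimator satisfies $\sup_{S\in\Sigma}\mathbb E_S\|\tilde S-S\|\ge c(\ln n/n)^{\beta/(2\beta+1)}$.*

*(b) For every test of $S=0$ against $\{S\in\Sigma:\|S\|_{L^2}\ge cn^{-2\beta/(4\beta+1)}\}$, the two maximal error probabilities have sum at least $1/2$.*

*(c) If $z_0\in E_n$, every estimator of $S(z_0)$ with $\mathbb E_0|\tilde S|\le n^{-s}$ satisfies*

$$\sup_{S\in\Sigma}\mathbb E_S|\tilde S-S(z_0)|\ge c(\ln n/n)^{\beta/(2\beta+1)}.$$

*(d) If $z_0\in E_n$, every interval which covers $S(z_0)$ with probability at least $3/4$ for all $S\in\Sigma$ has expected length at least $cn^{-\beta/(2\beta+1)}$ under $S=0$.*

PROOF: By the last assertion of Theorem 3.1, it suffices for (a) and (b) to bound error probabilities in regression with a deterministic design of at most $Cn$ points, using functions of norm at most $\delta_n$.

For (a), the mean over $i$ of the divergences between $f_i$ and $0$ is at most $Cnh^{2\beta+1}$. This is less than $\frac1{10}\ln N$ if $nh^{2\beta+1}\sim c_1\ln n$ with $c_1$ small. By [21, Theorem 2.5], under one of these hypotheses the error is at least $c_0h^\beta/2$ with probability bounded away from zero.

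For (b), at least half of the $f_i$ are nonzero at no more than $2Cn/N$ design points. Add these $f_i$ with independent random signs. The sum has $L^2$ norm of order $h^\beta$. The $\chi^2$ divergence of the mixture from the null law satisfies

$$1+\chi^2=\prod_i\cosh\Big(\sum_lf_i(t_l)^2\Big)\le\exp(Cn^2h^{4\beta+1}).$$

It remains to take $n^2h^{4\beta+1}\sim c_1$ with $c_1$ small.

For (c) and (d), Lemma A.1 gives a probability $\mu^{(n)}$ on $[0;1]$ such that

$$\frac1n\sum_k\int\ell_{k,0}(f)^2p_{k,0}\le\frac\pi2\Lambda^2\int f^2d\mu^{(n)},\qquad f\in\mathcal C.$$

Let $E_n$ be the set of $z$ such that $\mu^{(n)}([z-h;z+h])\le6h/\eta$ for all $h>0$. By the Hardy–Littlewood maximal inequality, its measure is at least $1-\eta$.

Take $z_0\in E_n$ and $f=f_{z_0,h}$ with $\|f\|\le\delta_n$. Let $q_k$ be the density proportional to $w(\ell_{k,0}(f))p_{k,0}$. By Lemma A.4(ii), the product of the $q_k$ is at total variation distance $o(1)$ from $\mathbb P_f$. Since $w$ is Lipschitz, $\chi^2(q_k,p_{k,0})\le C\int\ell_{k,0}(f)^2p_{k,0}$. The Cauchy–Schwarz inequality now gives, for every event $B$,

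$$|\mathbb P_f(B)-\mathbb P_0(B)|\le\Big(\big(e^{Cnh^{2\beta+1}}-1\big)\mathbb P_0(B)\Big)^{1/2}+o(1).\tag{16}$$

We conclude as in [12] and [14]. For (c), take $nh^{2\beta+1}=c_1\ln n$ and $B=\{|\tilde S|\ge f(z_0)/2\}$. Then $\mathbb P_0(B)=O(n^{\beta/(2\beta+1)-s})$. So $\mathbb P_f(B)\to0$ if $c_1$ is small, and the risk at $f$ is at least $f(z_0)/4$.

For (d), take $nh^{2\beta+1}=c_1$, so small that the right side of (16) is at most $1/4$. Under $\mathbb P_0$, the interval then contains both $0$ and $f(z_0)$ with probability at least $1/4$. $\square$

For identically distributed observations whose law does not depend on $n$, the sets $E_n$ can be taken independent of $n$. Statements (c) and (d) then hold at almost every $z_0$, with $c$ depending on $z_0$.

For small $c_0$ and $\beta>1$, the functions $0$ and $f_{z_0,h}$ belong to the weak Hölder class of [4]. Thus, if $g\in\mathcal G(\gamma)$ and $2\beta^\star\gamma>1$, statement (c) shows that the normalized adaptive risk of [4] over a nondegenerate range $[\beta_\star;\beta^\star]$ stays bounded away from zero for $z_0\in E_n$.

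## 5 Noise functionals below the threshold

The next result shows that the condition $2\beta\gamma>1$ is needed, up to the case of equality, even within model (1).

**Theorem 5.1** *Let $1/2<\beta_\star<\beta^\star\le2$ and $0<\gamma<1/(2\beta^\star)$. There exists $g\in\mathcal G(\gamma)$ such that model (1) has the following properties for every $K>0$.*

*(a) An estimator $\hat S_n$, which depends on neither $\beta$ nor $K$, satisfies*

$$\limsup_{n\to\infty}\ \sup_{\beta\in[\beta_\star;\beta^\star]}\ \sup_{S\in\Sigma(\beta,K)}\ \sup_{z_0\in[0;1]}n^{\beta/(2\beta+1)}\,\mathbb E_S|\hat S_n(z_0)-S(z_0)|<\infty.$$

*(b) For each $\alpha>0$ there are intervals which, for large $n$, cover $S(z_0)$ with probability at least $1-\alpha$ for each $z_0$ and each $S\in\Sigma(\beta_\star,K)$. Their expected length satisfies the same bound as the risk in (a).*

*(c) For $\beta\in[\beta_\star;\beta^\star]$, the model cannot be simulated on $\Sigma(\beta,K)$ at any finite cost.*

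PROOF: Put $\psi(x)=x^{1+\gamma}/(1+x^{1+\gamma})$ and

$$m_j(S)=\Big(\sum_i|a_{j,i}(S)|^{j+2}\Big)^{1/(j+2)},\qquad\Psi_j(S)=\psi(m_j(S)).$$

Then $\|S_{[j]}\|\le m_j(S)\le2\|S_{[j]}\|\le4\|S\|$. Define

$$g^2(x,S)=1+\sum_{j\ge0}\frac{\Psi_j(S)}{(j+2)^3}\cos(2\pi(j+1)x).$$

This function takes values in $[3/4;5/4]$ and is Lipschitz in $x$, uniformly in $S$. By Lemma A.5, $\Psi_j$ has a derivative of norm at most $8$ and a remainder at most $C(j+2)\|f\|^{1+\gamma}$. Summing over $j$ and taking the square root, we obtain $g\in\mathcal G(\gamma)$.

For $j\le\log_2n$, set

$$\hat\Psi_j=\frac{(j+2)^3}n\sum_{k=2}^n(y_k-y_{k-1})^2\cos(2\pi(j+1)x_k).$$

On $\Sigma(\beta_\star,K)$ we have $\mathbb E_S(y_k-y_{k-1})^2=2g^2(x_k,S)+O(1/n)$. So the bias of $\hat\Psi_j$ is $O((j+2)^4/n)$. Apply Bernstein's inequality separately to even and odd $k$. For large $n$, the event

$$\Omega_n=\Big\{\max_{j\le\log_2n}|\hat\Psi_j-\Psi_j(S)|\le n^{-1/2}\ln^4n\Big\}$$

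has probability at least $1-n^{-4}$.

Let $\hat m_j=\psi^{-1}(\hat\Psi_j)$ if $\hat\Psi_j\in[0;1[$, and $\hat m_j=0$ otherwise. On $\Omega_n$,

$$|\hat m_j-m_j(S)|\le C(n^{-1/2}\ln^4n)^{1/(1+\gamma)}.$$

With $r_n=n^{-\beta^\star/(2\beta^\star+1)}$, define

$$B_j=r_n+\sum_{i>j}m_i(S),\qquad\hat B_j=r_n+\sum_{j<i\le\log_2n}\hat m_i,\qquad s_j=(2^j/n)^{1/2}.$$

Since $2\beta^\star\gamma<1$ and $\beta_\star>1/2$, we have $\sup_j|\hat B_j-B_j|=o(r_n)$ on $\Omega_n$.

Let $j^*$ be the least $j$ with $B_j\le s_j$. By (5), $s_{j^*}\le Cn^{-\beta/(2\beta+1)}$ on $\Sigma(\beta,K)$. Let $\hat\jmath$ be the least $j$ with $\hat B_j\le s_j$, capped at $\lfloor\frac34\log_2n\rfloor$. The sequence $B_j$ is nonincreasing and $s_{j+1}=\sqrt2s_j$. Hence $|\hat\jmath-j^*|\le1$ and $B_{\hat\jmath}\le2s_{\hat\jmath}$ on $\Omega_n$, for large $n$.

Let $S_j^*(z_0)$ be the value at $z_0$ of the least squares line fitted on a dyadic interval of length $2^{-j}$ containing $z_0$. Its weights are bounded by $C2^j/n$. Its bias is therefore at most $CB_j$, and its stochastic part $\varsigma_j$ is Gaussian with standard deviation at most $Cs_j$. These three constants are absolute. For $\hat S_n=S_{\hat\jmath}^*$ we get, on $\Omega_n$,

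$$|\hat S_n(z_0)-S(z_0)|\le Cs_{\hat\jmath}+\sum_{|j-j^*|\le1}|\varsigma_j|.$$

Since $\mathbb E_S\hat S_n(z_0)^2=O(\ln n)$, the complement of $\Omega_n$ contributes $o(1/n)$ to the risk. This proves (a). It also proves (b), with the intervals $\hat S_n(z_0)\pm C_\alpha s_{\hat\jmath}$ for $C_\alpha$ large enough.

For (c), take $h=2^{-j}\asymp n^{-\sigma}$, where

$$\frac1{2\beta+1}<\sigma<\frac1{2\beta(1+\gamma)}.$$

Each $f_i$ has $m_j(f_i)=c_0h^\beta$. So $\hat\Psi_j$ distinguishes $0$ from every $f_i$ with errors tending to zero. In a regression experiment with at most $cn$ observations, (15) shows that some $f_i$ has divergence $O(nh^{2\beta+1})=o(1)$ from $0$. No kernel applied to that experiment can distinguish these two functions. $\square$

By contrast, the non-adaptive lower bounds hold under the hypotheses of [4] alone.

**Theorem 5.2** *Consider model (1) with $g\in\mathcal G_0$, and let $\beta\in\,]1;2]$ and $\eta>0$. There exists $c>0$ such that, for large $n$,*

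$$\inf_{\tilde S}\sup_{S\in\Sigma}\mathbb E_S\|\tilde S-S\|\ge c\Big(\frac{\ln n}n\Big)^{\beta/(2\beta+1)}$$

*and, for all $z_0$ in a set of measure at least $1-\eta$ which may depend on $n$,*

$$\inf_{\tilde S}\sup_{S\in\Sigma}\mathbb E_S|\tilde S-S(z_0)|\ge cn^{-\beta/(2\beta+1)}.$$

PROOF: For an integer $M$, let $F_M$ be the set of $S\in\Sigma$ such that $\sup_x|g(x,\bar S)-g(x,S)|\le M\|\bar S-S\|$ for all $\bar S\in\Sigma$. These sets are closed. They cover the compact set $\Sigma$, because $g$ is bounded and differentiable. By Baire's theorem, some $F_M$ has a relatively interior point $S_1$. It then contains $(1-\varepsilon)S_1+\varepsilon\Sigma$ for some $\varepsilon>0$.

For $\vartheta\in[0;1]^N$, put

$$S_\vartheta=(1-\varepsilon)S_1+\varepsilon\sum_i\vartheta_if_i,\qquad G_k(\vartheta)=g(x_k,S_\vartheta).$$

The function $G_k$ is $Ch^\beta$-Lipschitz for the maximum norm, so $\sum_i|\partial_iG_k|\le Ch^\beta$ inside the cube.

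We select a centre by averaging, in the spirit of metric cotype [15]. Let $\vartheta^i$ be obtained from $\vartheta$ by adding $1/2$ modulo $1$ to coordinate $i$. Then $(G_k(\vartheta^i)-G_k(\vartheta))^2\le\int_0^1(\partial_iG_k)^2d\vartheta_i$, whence

$$\int_{[0;1]^N}\sum_i\big(G_k(\vartheta^i)-G_k(\vartheta)\big)^2d\vartheta\le Ch^{2\beta}.$$

For $s,s'\in[g_\star;g^\star]$, the divergence between $\mathcal N(m,s^2)$ and $\mathcal N(m',s'^2)$ is at most $C((m-m')^2+(s-s')^2)$. So there exists $\vartheta$ with

$$\frac1N\sum_i\mathrm{KL}(\mathbb P_{S_{\vartheta^i}},\mathbb P_{S_\vartheta})\le Cnh^{2\beta+1}.$$

These $N+1$ functions are $\varepsilon c_0h^\beta/2$-separated. The first bound follows as in Theorem 4.2(a).

For the second bound take $nh^{2\beta+1}\asymp1$. All but a proportion $\eta/2$ of the divergences are at most $C/\eta$. For each such $i$, the two-point bound [21, Theorem 2.2] shows that the minimax risk at $z_0$ is at least a positive constant times $f_i(z_0)$. Finally, for $c_1$ small, the set where $\sum_if_i<c_1h^\beta$ has measure at most $\eta/2$. $\square$

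## A Appendix

The first lemma is the little Grothendieck theorem (see [18, Section 5]).

**Lemma A.1** *Let $T$ be a compact metric space. Let $I$ be a positive semidefinite quadratic form on $C(T,\mathbb R)$ with $I(f)\le\Lambda^2\|f\|^2$. There is a probability $\mu$ on $T$ such that $I(f)\le\frac\pi2\Lambda^2\int f^2d\mu$ for all $f$.*

The second is a form of Tropp's inequality [20].

**Lemma A.2** *Let $W_1,W_2,\dots$ be adapted symmetric $D\times D$ matrices with $0\preceq W_k\preceq\rho\,\mathrm{Id}$, and let $0<b\le1$. With probability at least $1-De^{-b/\rho}$,*

$$\sum_{l\le k}W_l\preceq\mathrm{Id}+(1+b)\sum_{l\le k}\mathbb E_{l-1}W_l\qquad\text{for all }k.$$

PROOF: By convexity of the exponential, $\ln\mathbb E_{k-1}e^{bW_k/\rho}\preceq(e^b-1)\mathbb E_{k-1}W_k/\rho$. Also $e^b-1\le b(1+b)$. Lieb's inequality $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\ln\mathbb Ee^X)$, valid for a fixed symmetric matrix $B$ (see [20]), shows that

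$$\operatorname{tr}\exp\Big(\frac b\rho\sum_{l\le k}\big(W_l-(1+b)\mathbb E_{l-1}W_l\big)\Big)$$

is a positive supermartingale starting from $D$. It exceeds $e^{b/\rho}$ whenever the asserted inequality fails. The maximal inequality concludes the proof. $\square$

**Lemma A.3** *Let $(P_u)_{u\in\mathbb R^D}$ be probabilities on a standard Borel space such that*

$$\frac{dP_u}{dP_0}(\omega)=\exp\big(\langle u,U(\omega)\rangle-\tfrac12\langle u,V(\omega)u\rangle\big),$$

*where $0\preceq V(\omega)\preceq R$ for a fixed matrix $R$. There is a Markov kernel, not depending on $u$, which transforms a vector of law $\mathcal N(Ru,R)$ into a pair $(\omega,X')$ such that $\omega\sim P_u$ and, given $\omega$, $X'\sim\mathcal N((R-V)u,R-V)$.*

PROOF: Consider a pair $(\omega,X')$ with this law and put $X=U(\omega)+X'$. The density of the pair with respect to its law for $u=0$ is

$$\exp\big(\langle u,X\rangle-\tfrac12\langle u,Ru\rangle\big).$$

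This density has mean one for every $u$. Hence $X\sim\mathcal N(0,R)$ under $0$, and $X\sim\mathcal N(Ru,R)$ under $u$. As the density is a function of $X$, the conditional law of $(\omega,X')$ given $X$ does not depend on $u$. This conditional law is the required kernel. $\square$

On standard Borel spaces the kernel can be chosen measurably in any parameter on which the family depends measurably. In Step 5 of Theorem 3.1, this parameter is the record of the preceding steps.

**Lemma A.4** *In a $(\Lambda,\gamma)$-smooth experiment, write $p=p_{k,S}$ and $\ell=\ell_{k,S}$, and let $0<\gamma'<\gamma$.*

*(i) For all $f\in\mathcal C$, $\|\ell(f)\|_{2+2\gamma'}\le C\|f\|$.*

*(ii) Let $\|f\|\le r$ and $\theta\in L^2(p)$. Put $Z=\int w(\theta)p$ and $q=w(\theta)p/Z$. Then*

$$|\sqrt Z-1|+\Big(\int(\sqrt q-\sqrt{p_{k,S+f}})^2\Big)^{1/2}\le C\big(\|f\|^{1+\gamma'}+\|\theta-\ell(f)\|_2\big).$$

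PROOF: Let $\|f\|=1$ and $0<t\le r$. Where $|\ell(f)|>4/t$, one of the numbers $1\pm t\ell(f)/2$ is less than $-1$. Square roots of densities are nonnegative, so (3) applied to $\pm tf$ gives

$$\int\mathbb I_{\{|\ell(f)|>4/t\}}\,p\le2A^2t^{2+2\gamma}.$$

Integrating this tail bound proves (i).

For (ii), combine (3), (6), part (i) and the Lipschitz property of $\sqrt w$. They show that the $L^2$ distance between $\sqrt{w(\theta)p}$ and $\sqrt{p_{k,S+f}}$ is at most $C(\|f\|^{1+\gamma'}+\|\theta-\ell(f)\|_2)$. These two functions have norms $\sqrt Z$ and $1$, so the same bound holds for $|\sqrt Z-1|$. Finally, $|\sqrt Z-1|$ is the distance between $\sqrt{w(\theta)p}$ and $\sqrt q$. $\square$

**Lemma A.5** *Let $p\ge2$, let $m$ be the $p$-norm on a finite-dimensional coordinate space, and let $\psi$ be as in Theorem 5.1. The function $\Psi=\psi\circ m$ is differentiable, with $|\Psi'(x)y|\le2m(y)$ and*

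$$|\Psi(x+y)-\Psi(x)-\Psi'(x)y|\le Cp\,m(y)^{1+\gamma},$$

*where $C$ depends only on $\gamma$.*

PROOF: At $x=0$ this holds with $\Psi'(0)=0$. Let $x\ne0$. By Hölder's inequality, the second derivative of $m^2$ in the direction $y$ is at most $2(p-1)m(y)^2$. Together with convexity and the triangle inequality, this yields

$$0\le m(x+y)-m(x)-m'(x)y\le\min\Big(2m(y),\frac{p\,m(y)^2}{m(x)}\Big)\le\frac{2p\,m(y)^{1+\gamma}}{m(x)^\gamma}.$$

The derivative $\psi'$ is $\gamma$-Hölder on $[0;\infty[$ and satisfies $0\le\psi'(t)\le2\min(1,t^\gamma)$. Expanding $\psi$ at $m(x)$ gives the result. $\square$
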